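\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Deterministic Equivalents of Every Order for the Downlink Rate of Well-Conditioned Clustered Cell-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ergodic downlink rate of a clustered cell-free network is usually estimated by simulation or by a first-order deterministic equivalent. The recent stabilized element-wise rate estimate (SERE) is such an equivalent. Its convergence theorem concerns a fixed positive regularization and gives no error bound.
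In this paper, we construct deterministic equivalents of every order for regularized zero-forcing and zero-forcing precoding over independent Rayleigh fading. We assume that the first-order fixed point is well conditioned and that no single link dominates inside a subnetwork. The powers, the noise level and the gains between subnetworks are arbitrary.
In the large-system regime, with a bounded number of subnetworks of size proportional to $N$ and comparable internal gains, the equivalent of order $p$ has error $O(N^{-p})$. For fixed $p$, it needs polynomially many operations and one-dimensional integrals. Letting $p$ grow gives error $\exp(-cN^{1/3})$, and errors $O(N^{-1})$ and $O(N^{-2})$ are attained by explicit formulas.
In the same regime, for users whose estimated signal-to-interference-plus-noise ratio stays away from zero, we obtain a necessary and sufficient condition for SERE to be consistent.
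\end{abstract}

\begin{IEEEkeywords}
clustered cell-free networks, ergodic rate, random matrix theory, higher-order deterministic equivalents
\end{IEEEkeywords}

\section{Introduction}

Dense wireless networks are limited by interference, and joint transmission from all base stations (BSs) is too costly to be the remedy. A clustered cell-free network restricts cooperation to disjoint subnetworks~\cite{wang2023}, each of which applies zero-forcing (ZF) or regularized ZF (RZF) precoding to its own users. Comparing two clusterings or two regularizations then requires the ergodic rate, to an accuracy finer than the difference between them.

Random matrix theory replaces the average over fading by a fixed-point computation~\cite{hachem2007}. First-order equivalents are known for RZF and ZF in correlated broadcast channels~\cite{wagner2012} and for ZF in network MIMO~\cite{huh2012}. For clustered cell-free networks, Niu, Hao, Wu and Wang~\cite{sere} introduced the stabilized element-wise rate estimate (SERE) $\bar R_k$ of the ergodic rate $R_k$. Their main theorem states that $R_k-\bar R_k\to0$ for fixed positive regularization. ZF is treated there by a passage to the limit and by simulation.

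Finer results exist in neighboring settings. For linear MMSE receivers, finite-size corrections were studied in~\cite{kumar2009}, and Artigue and Loubaton~\cite{artigue2011} proved a relative error $O(N^{-2})$ for Kronecker channels. Gaussian fluctuations under RZF were obtained in~\cite{zhang2023}. Entries of Gram resolvents with a flat variance profile are known to accuracy $N^{-1/2+o(1)}$~\cite{alt2017}. Resolvent moments of band matrices were expanded in~\cite{khorunzhy2002}, and expansions to all orders are available for traces in matrix models and in polynomials of GUE matrices~\cite{maurel2006,parraud2023}. These results do not give a higher-order estimate of $R_k$. The rate depends nonlinearly on individual entries of several resolvents, ZF makes these resolvents unbounded, and interference from other subnetworks need not concentrate.

In this paper, we construct equivalents $\bar R_k^{(p)}$, $p=1,2,\ldots$, for independent Rayleigh fading and prove
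\[
|R_k-\bar R_k^{(p)}|\le(\kappa^{C_0}p^3\eps)^p
\qquad\text{whenever}\qquad \kappa^{C_0}\eps\,(p+\ln L)^3\le1 .
\]
Here $C_0$ is an absolute constant and $L$ counts all users and antennas. The condition number $\kappa$ and the largest normalized internal gain $\eps$ are read from the SERE fixed point, see \eqref{eq:S} and \eqref{eq:kappa}. In the large-system regime of~\cite{sere} with a bounded service area, $\kappa=O(1)$ and $\eps=O(1/N)$. The error $o(1)$ therefore becomes $O(N^{-p})$ for every $p$, and $\exp(-cN^{1/3})$ when $p$ grows with $N$. The bound also covers ZF with a proportional surplus of antennas, and it does not involve the powers, the noise or the gains between subnetworks. To our knowledge, it is the first all-order result for the ergodic rate of these precoders with a nonseparable variance profile.

The proof starts from Gaussian integration by parts, as in~\cite{khorunzhy2002,hachem2008}. The idea of inverting the resulting Schwinger--Dyson operator in a weighted norm comes from work on matrix models~\cite{guionnet2007,maurel2006}. Our main step is to find a norm in which this operator contracts on joint moments of \emph{individual resolvent entries}, up to a degree of order $\eps^{-1/3}$ for fixed $\kappa$.

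\section{System Model}

We use the model of~\cite{sere}, without prescribing a path-loss law. There are $M$ subnetworks. Subnetwork $n$ has a set $\cU_n$ of $K_n$ single-antenna users and a set $\cA_n$ of $N_n$ BS antennas. Let $\mathcal V$ be the set of all users and antennas, and let $L=|\mathcal V|$.

\subsection{Signal Model}
The channel from antenna $j$ to user $i$ is $g_{ij}=\sqrt{\theta_{ij}}\,h_{ij}$. The gains $\theta_{ij}\ge0$ are deterministic and the $h_{ij}$ are independent $\mathcal{CN}(0,1)$ variables. A link is \emph{internal} if its ends belong to one subnetwork, and is a \emph{cross link} otherwise. Put $\mathbf G^n=(g_{ij})_{i\in\cU_n,j\in\cA_n}$. We fix a user $k\in\cU_m$ and write $\mathbf g_k^n=(g_{kj})_{j\in\cA_n}$ as a row vector. This user receives
\[
\sum_{n=1}^M\mathbf g_k^n\mathbf W^n\mathbf s^n+z_k,
\]
where $\mathbf W^n$ is the precoder, the data symbols in $\mathbf s^n$ are independent with unit power, and $z_k\sim\mathcal{CN}(0,N_0)$ with $N_0>0$.

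\subsection{Achievable Rate}
Let $\alpha_n\ge0$ be the regularization parameter, $a_n=N_n\alpha_n$, and let $P_n>0$ be the transmit power. The precoder is $\mathbf W^n=\xi_n\mathbf G^{n\dagger}\mathbf Q^n$, where
\[
\mathbf Q^n=(\mathbf G^n\mathbf G^{n\dagger}+a_n\mathbf I)^{-1},\qquad
\mathbf B^n=\mathbf G^{n\dagger}(\mathbf Q^n)^2\mathbf G^n,\qquad
\xi_n^2=P_n/\tr\mathbf B^n .
\]
ZF is the case $a_n=0$. Set $q_1=[\mathbf Q^m]_{kk}$ and $q_2=[(\mathbf Q^m)^2]_{kk}$. Since $\mathbf G^m\mathbf W^m=\xi_m(\mathbf I-a_m\mathbf Q^m)$, the signal-to-interference-plus-noise ratio is $\gamma_k=D_k/Z_k$, with
\begin{equation}\label{eq:sinr}
D_k=(1-a_mq_1)^2,\qquad
Z_k=a_m^2(q_2-q_1^2)+\frac{N_0}{\xi_m^2}+\sum_{n\ne m}\frac{\xi_n^2}{\xi_m^2}\,\mathbf g_k^n\mathbf B^n\mathbf g_k^{n\dagger}.
\end{equation}
The ergodic rate is $R_k=\E\log_2(1+\gamma_k)$.

\section{Higher-Order Deterministic Equivalent Analysis}

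We first recall the fixed point of~\cite{sere} and state our assumptions. Three lemmas then describe the joint moments of the resolvent entries, and the rate theorems follow from them.

In subnetwork $n$, let $(u_i)_{i\in\cU_n}$ and $(v_j)_{j\in\cA_n}$ be a positive solution of
\begin{equation}\label{eq:fp}
u_i^{-1}=a_n+\sum_{j\in\cA_n}\theta_{ij}v_j,\qquad v_j^{-1}=1+\sum_{i\in\cU_n}\theta_{ij}u_i .
\end{equation}
A solution exists for $a_n>0$~\cite{hachem2007}. For $a_n=0$, its existence is part of our assumptions. Define a symmetric matrix $\mathbf S$, indexed by $\mathcal V$, by
\begin{equation}\label{eq:S}
S_{ij}=S_{ji}=u_i\theta_{ij}v_j\ \text{ on internal links},\qquad S_{xy}=0\ \text{ otherwise},\qquad \eps=\max_{x,y}S_{xy}.
\end{equation}
Put $\eta_i=a_nu_i$ and $\eta_j=v_j$. Then \eqref{eq:fp} says that $\eta_x+\sum_yS_{xy}=1$ for all $x$. Let $u_n^*=\max_{i\in\cU_n}u_i$, and put $e_i=u_i/u_n^*$ for users and $e_j=0$ for antennas. We assume that a number $\kappa\ge2$ satisfies
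\begin{equation}\label{eq:kappa}
v_j\ge\kappa^{-1},\qquad e_i\ge\kappa^{-1},\qquad \sum_yS_{xy}\ge\kappa^{-1}
\end{equation}
for all antennas $j$, all users $i$ and all $x\in\mathcal V$. For an integer $p\ge1$, we also assume
\begin{equation}\label{eq:small}
\kappa^{C_0}\eps\,(p+\ln L)^3\le1 .
\end{equation}
Section~\ref{sec:perf} verifies these assumptions in terms of the gains.

The letter $C$ denotes absolute constants that may change from line to line. As $\kappa\ge2$, numerical factors are absorbed in $\kappa^C$. The absolute constant $C_0$ is chosen last, large compared with all of them. We will often use
\begin{equation}\label{eq:elem}
e^{-1/x}\le(rx)^r\qquad(r,x>0).
\end{equation}
Let $\varrho=\sqrt{1-1/\kappa}$, and set $\omega_i=1$ for users and $\omega_j=\varrho$ for antennas. The row sums of $\mathbf S$ are at most $1$ for users and at most $\varrho^2$ for antennas. Hence
\begin{equation}\label{eq:omega}
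\mathbf S\boldsymbol\omega\le\varrho\,\boldsymbol\omega,\qquad \varrho\le1-\tfrac1{2\kappa},\qquad 2^{-1/2}\le\omega_x\le1 .
\end{equation}
In particular, $\boldsymbol\ell=(\mathbf I-\mathbf S)^{-1}\mathbf e$ exists and is nonnegative. Put $\lambda_i=u_n^*u_i\ell_i$, $\mu_j=u_n^*v_j\ell_j$ and
\begin{gather*}
\bar D_k=(1-a_mu_k)^2,\qquad \bar I_k=a_m^2(\lambda_k-u_k^2),\qquad \bar\xi_n^2=P_n\Big/\sum_{j\in\cA_n}\mu_j,\\
b_0=\bar I_k+N_0/\bar\xi_m^2,\qquad b_j=\bar\xi_n^2\bar\xi_m^{-2}\theta_{kj}\mu_j\quad(j\in\cA_n,\ n\ne m).
\end{gather*}
Unless indicated otherwise, sums and products involving $b_j$ run over all antennas outside $\cA_m$. The variables $\phi,\psi$ of~\cite{sere} are $N_nu$ and $v/\alpha_n$, and the SERE estimate is
\[
\bar R_k=\log_2(1+\bar\gamma_k),\qquad \bar\gamma_k=\frac{\bar D_k}{b_0+\sum_jb_j}.
\]

We now collect all internal channels in one resolvent. Let $Y_{ij}=\sqrt{S_{ij}}\,h_{ij}$ and $Y_{ji}=-\overline{Y_{ij}}$ on internal links, and $Y_{xy}=0$ otherwise. Appendix~\ref{app:one} shows that the system
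\begin{equation}\label{eq:phi}
\phi_x(s)^{-1}=\eta_x+se_x+\sum_yS_{xy}\phi_y(s),\qquad\phi_x(0)=1,
\end{equation}
has a holomorphic solution on $|s|\le1/(100\kappa^2)$, with $|\phi_x(s)-1|\le1/(16\kappa)$. Define
\[
\mathbf A(s)=\diag(\boldsymbol\eta+s\mathbf e)+\mathbf Y,\qquad \mathbf T(s)=\mathbf A(s)^{-1},\qquad
\boldsymbol\Delta(s)=\mathbf T(s)-\diag\boldsymbol\phi(s).
\]
We write $\boldsymbol\Delta$ and $\dot{\boldsymbol\Delta}$ for the value and the derivative at $s=0$.

A \emph{monomial} of degree $d$ is a formal commutative product $w=\prod_{r=1}^d\Delta_{x_ry_r}(s_r)$, where $|s_r|\le r_0=10^{-6}\kappa^{-5}$. It is \emph{balanced} if its column indices $(y_r)$ are a permutation of its row indices $(x_r)$. Let $n_z$ be the number of row indices equal to $z$, and set
\begin{equation}\label{eq:weight}
W(w)=\prod_{z\in\mathcal V}n_z!\,\omega_z^{n_z},\qquad \|w\|=\tau^dW(w),\qquad \tau=\frac1{100p\kappa}.
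\end{equation}
Let $w_l$ and $w_{l,r}$ denote $w$ with the indicated factors deleted. For $d\ge1$, define
\begin{equation}\label{eq:K}
\cK w=-\frac1d\sum_{l=1}^d\phi_{x_l}(s_l)\sum_zS_{x_lz}\Big[\Delta_{zz}(s_l)T_{x_ly_l}(s_l)\,w_l
+\sum_{r\ne l}T_{zy_l}(s_l)T_{x_rz}(s_r)T_{x_ly_r}(s_r)\,w_{l,r}\Big].
\end{equation}
Here each $T_{xy}$ is expanded as $\phi_x\delta_{xy}+\Delta_{xy}$. If $w$ is balanced, $\cK w$ is a linear combination of balanced monomials of degrees $d-2,\ldots,d+1$. Functions of monomials are extended linearly. They are extended to products of entries of $\boldsymbol\Delta$ and $\dot{\boldsymbol\Delta}$ by differentiating in the corresponding $s_r$ at zero.

Under ZF, high moments of $\mathbf T(0)$ may be infinite. We therefore work with the cut-off moments
\[
\cM(w)=\E[\chi w],\qquad \chi=\min\big\{1,\,(16\kappa^2s_{\min}(\mathbf A(0))-1)_+\big\},
\]
where $s_{\min}$ is the least singular value. The cutoff appears only in the proofs.

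\begin{lemma}\label{lem:one}
Assume \eqref{eq:kappa} and \eqref{eq:small}.
\begin{enumerate}
\item $\mathbf A(0)$ is almost surely invertible, and $\delta_0:=\PP(\chi<1)\le\exp(-1/(\kappa^C\eps))$.
\item $\cM(w)=0$ if $w$ is unbalanced. If $w$ is balanced of degree $d\ge1$, then $|\cM(w)-\cM(\cK w)|\le\kappa^{Cd}\delta_0$.
\item Let $\mathbf f,\mathbf f'$ be deterministic unit vectors, and let $\zeta$ be $\mathbf f^\dagger\dot{\boldsymbol\Delta}\mathbf f'$ or $\mathbf f^\dagger\boldsymbol\Delta(s)\mathbf f'$ with $|s|\le r_0$. Then $\E[\chi|\zeta|^d]\le(\kappa^Cd\eps)^{d/2}$ for all $d\ge1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:one}.
\end{IEEEproof}

The moment equations in part 2 are not closed, because $\cK$ can raise the degree. We close them by truncation. Set $\cM_p(1)=1$, set $\cM_p(w)=0$ if $w$ is unbalanced or $\deg w\ge2p-1$, and require
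\begin{equation}\label{eq:closure}
\cM_p(w)=\cM_p(\cK w)\qquad\text{for all balanced $w$ with }1\le\deg w\le2p-2 .
\end{equation}
This is a deterministic linear system.

\begin{lemma}\label{lem:two}
Assume \eqref{eq:kappa} and \eqref{eq:small}. The right side of \eqref{eq:closure} is a contraction with factor $1-1/(4\kappa)$ in the norm $\sup_w|\cM_p(w)|/\|w\|$. Its unique bounded fixed point has norm at most $1$ and is holomorphic in the parameters $s_r$. For every monomial of degree at most $2p-1$, possibly with factors from $\dot{\boldsymbol\Delta}$,
\begin{equation}\label{eq:momerr}
|\cM(w)-\cM_p(w)|\le(\kappa^Cp^3\eps)^p\,\|w\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:two}.
\end{IEEEproof}

The moments of low degree can be found explicitly.

\begin{lemma}\label{lem:three}
Assume \eqref{eq:kappa}, and \eqref{eq:small} with $p=2$. Then $|\cM(w)|\le\kappa^C\eps^2$ in degrees $1$ and $3$. Let $\boldsymbol\Phi=\diag(\phi_x(s)\phi_x(s'))$ and $\boldsymbol\Gamma(s,s')=(\boldsymbol\Phi^{-1}+\mathbf S)^{-1}-\boldsymbol\Phi$. Then $|\Gamma_{xy}|\le\kappa^C\eps$ and
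\[
\big|\cM\big(\Delta_{xy}(s)\Delta_{x'y'}(s')\big)-\delta_{xy'}\delta_{yx'}\Gamma_{xy}(s,s')\big|\le\kappa^C\eps^2 .
\]
These bounds persist after one differentiation at zero in any of the parameters.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:three}.
\end{IEEEproof}

For fixed cross links, \eqref{eq:D} and \eqref{eq:Z} below express $\gamma_k$ as a rational function of $\Delta_{kk}$ and the entries of $\dot{\boldsymbol\Delta}$. Let $c_r$ be the part of degree $r$ of the Taylor series of $\log_2(1+\gamma_k)$ at zero in these variables. Writing $\E_\times$ for expectation over the cross links, we define
\begin{equation}\label{eq:Rp}
\bar R_k^{(p)}=\E_\times\sum_{r=0}^{2p-2}\cM_p(c_r).
\end{equation}
Section~\ref{sec:alg} reduces \eqref{eq:Rp} to a finite linear iteration and one-dimensional integrals. Our main result bounds its error.

\begin{theorem}\label{thm:main}
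There is an absolute constant $C_0$ with the following property. Let $p\ge1$, and suppose that \eqref{eq:fp} has a positive solution satisfying \eqref{eq:kappa} and \eqref{eq:small}. Then, for all powers $P_n>0$, all $N_0>0$ and all cross gains,
\[
\big|R_k-\bar R_k^{(p)}\big|\le\big(\kappa^{C_0}p^3\eps\big)^p .
\]
\end{theorem}
\begin{IEEEproof}
We condition on the cross links and prove the bound uniformly in their values. First, we write the rate in terms of relative fluctuations. Next, we truncate its Taylor series. Last, we replace the true moments by those of Lemma~\ref{lem:two}.

\subsubsection{Reformulation}
Let $\boldsymbol\Omega=\diag(\sqrt{u_i},\sqrt{v_j})$ and $a=a_n+s/u_n^*$. The block of $\mathbf A(s)$ that belongs to subnetwork $n$ is
\[
\boldsymbol\Omega\begin{bmatrix}a\mathbf I&\mathbf G^n\\-\mathbf G^{n\dagger}&\mathbf I\end{bmatrix}\boldsymbol\Omega .
\]
Thus the user and antenna blocks of $\boldsymbol\Omega\mathbf T(s)\boldsymbol\Omega$ are
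\begin{equation}\label{eq:blocks}
(\mathbf G^n\mathbf G^{n\dagger}+a\mathbf I)^{-1}\quad\text{and}\quad \mathbf I-\mathbf G^{n\dagger}(\mathbf G^n\mathbf G^{n\dagger}+a\mathbf I)^{-1}\mathbf G^n .
\end{equation}
Their derivatives in $a$ at $a_n$ are $-(\mathbf Q^n)^2$ and $\mathbf B^n$. Differentiating \eqref{eq:phi} gives $\phi_i'(0)=-\ell_i$ for users and $\phi_j'(0)=\ell_j$ for antennas. Therefore
\begin{equation}\label{eq:affine}
q_1=u_k(1+\Delta_{kk}),\qquad q_2=\lambda_k-u_m^*u_k\dot\Delta_{kk},\qquad
B^n_{jl}=\mu_j\delta_{jl}+u_n^*\sqrt{v_jv_l}\,\dot\Delta_{jl}.
\end{equation}
From $\boldsymbol\ell=\mathbf e+\mathbf S\boldsymbol\ell$ and \eqref{eq:kappa}, we obtain in turn
\begin{equation}\label{eq:ell}
\ell_i\ge\kappa^{-1},\qquad\ell_j\ge\kappa^{-2},\qquad\ell_i-e_i\ge\kappa^{-3}.
\end{equation}
The relative fluctuations of $\tr\mathbf B^n$ and, for $n\neq m$, of $\mathbf g_k^n\mathbf B^n\mathbf g_k^{n\dagger}$ are the real variables
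\[
\pi_n=\frac{\sum_{j\in\cA_n}v_j\dot\Delta_{jj}}{\sum_{j\in\cA_n}v_j\ell_j},\qquad
\iota_n=\sum_{j,l\in\cA_n}o_j\overline{o_l}\,\dot\Delta_{jl},\qquad
o_j=\frac{\sqrt{v_j}\,g_{kj}}{\big(\sum_{l\in\cA_n}v_l\ell_l|g_{kl}|^2\big)^{1/2}},
\]
with $\iota_n=0$ if $\mathbf g_k^n=0$. We call $\Delta_{kk}$, $\dot\Delta_{kk}$, the $\pi_n$ and the $\iota_n$ the \emph{basic variables}. By \eqref{eq:ell}, the coefficients of the diagonal entries in each of them have absolute sum at most $\kappa^2$. Lemma~\ref{lem:one} and Minkowski's inequality give
\begin{equation}\label{eq:basic}
\E[\chi|\zeta|^d]\le(\kappa^Cd\eps)^{d/2}\qquad\text{for every basic variable $\zeta$ and all }d\ge1.
\end{equation}
Substituting \eqref{eq:affine} into \eqref{eq:sinr} yields
\begin{align}
D_k&=\bar D_k\Big(1-\frac{\eta_k}{1-\eta_k}\Delta_{kk}\Big)^2,\label{eq:D}\\
Z_k&=\bar I_k\Big(1-\frac{\dot\Delta_{kk}+2e_k\Delta_{kk}+e_k\Delta_{kk}^2}{\ell_k-e_k}\Big)+\frac{N_0}{\bar\xi_m^2}(1+\pi_m)
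+\sum_{n\ne m}\frac{(1+\pi_m)(1+\iota_n)}{1+\pi_n}\sum_{j\in\cA_n}b_j|h_{kj}|^2 .\label{eq:Z}
\end{align}

\subsubsection{Truncation of the Taylor series}
Let $\sigma=1/(20\kappa^3)$. The \emph{size} of a power series in the basic variables is the sum of the absolute values of its terms when all variables equal $\sigma$. Size is a submultiplicative norm. Each summand in \eqref{eq:D} and \eqref{eq:Z} is a nonnegative number times $1+F$, where $F$ has no constant term. By \eqref{eq:ell} and $1-\eta_k\ge1/\kappa$, every such $F$ has size at most $1/2$.

After division by their values at zero, both $Z_k$ and $D_k+Z_k$ are convex combinations of these series $1+F$. Their logarithms to base $2$ therefore have size at most $1$ each. Consequently,
\begin{equation}\label{eq:coef}
\text{for $r\ge1$, the coefficients of $c_r$ in the basic variables have absolute sum at most }2\sigma^{-r}.
\end{equation}
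The powers, the noise and the cross links affect only the convex weights in this argument.

Let $\mathcal G$ be the event that $\chi=1$ and all basic variables have modulus at most $\sigma/2$. Markov's inequality, applied to \eqref{eq:basic} with $d$ of order $1/(\kappa^C\eps)$, gives $\delta_1:=\PP(\mathcal G^c)\le CL\exp(-1/(\kappa^C\eps))$. By \eqref{eq:small} and \eqref{eq:elem}, we have $\delta_1\le1/2$ and
\begin{equation}\label{eq:bad}
L^2\sqrt{\delta_1}\le\exp(-1/(\kappa^C\eps))\le(\kappa^Cp\eps)^p .
\end{equation}
Put $f=\log_2(1+\gamma_k)-c_0$. On $\mathcal G$ we have $f=\sum_{r\ge1}c_r$ and $|f|\le2$. In a product of $r\ge2p$ basic variables, bound $r-2p$ factors by $\sigma/2$ and apply H\"older's inequality to the others. This gives
\begin{equation}\label{eq:tail}
\E\Big[1_{\mathcal G}\sum_{r\ge2p}|c_r|\Big]\le\sum_{r\ge2p}2\sigma^{-r}(\sigma/2)^{r-2p}(\kappa^Cp\eps)^p\le(\kappa^Cp\eps)^p .
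\end{equation}

On $\mathcal G^c$ we use the Carbery--Wright inequality~\cite{carbery2001}: a nonzero real polynomial $F$ of degree at most $d$ in independent standard Gaussian variables satisfies $\PP(|F|\le t\|F\|_2)\le Cd\,t^{1/d}$ for $t>0$. Together with Chebyshev's inequality for the upper tail, it implies $\big\|\ln(|F|/\|F\|_2)\big\|_2\le Cd^2$.

By Cramer's rule, the quantities of subnetwork $n$ in \eqref{eq:sinr} are rational functions of degree at most $CK_n$ in the real and imaginary parts of its internal fading. So $1+\gamma_k$ is a ratio of two real polynomials of degree at most $CL$. Hence $\|f-f_0\|_2\le CL^2$ for some number $f_0$. Since $|f|\le2$ with probability at least $1/2$, also $|f_0|\le CL^2$. Thus $\E[1_{\mathcal G^c}|f|]\le CL^2\sqrt{\delta_1}$.

For $1\le r<2p$, the Cauchy--Schwarz inequality with \eqref{eq:basic}, \eqref{eq:coef} and \eqref{eq:small} gives $\E[\chi1_{\mathcal G^c}|c_r|]\le2^{-r}\sqrt{\delta_1}$. Combining these bounds with \eqref{eq:bad} and \eqref{eq:tail}, we get
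\begin{equation}\label{eq:taylor}
\Big|\E f-\sum_{r=1}^{2p-1}\cM(c_r)\Big|\le(\kappa^Cp\eps)^p .
\end{equation}

\subsubsection{Deterministic equivalent of the rate}
Expand a product of $r\le2p-1$ basic variables into monomials. Both $\cM$ and $\cM_p$ vanish on the unbalanced ones. Fix the sequence $(x_1,\ldots,x_r)$ of row indices. At most $r!/\prod_zn_z!$ column sequences make it balanced, so by \eqref{eq:weight} the weights $\|w\|$ of these monomials sum to at most $r!\tau^r\le1$.

In a balanced monomial, the columns that come from the factors $\iota_n$ are a permutation of the rows that come from them. The modulus of its coefficient is therefore the product of the moduli of the diagonal coefficients at $x_1,\ldots,x_r$. Summed over row sequences, this product is at most $\kappa^{2r}$. By \eqref{eq:coef} and Lemma~\ref{lem:two},
\begin{equation}\label{eq:transfer}
\sum_{r=1}^{2p-1}|\cM(c_r)-\cM_p(c_r)|\le\sum_{r=1}^{2p-1}2(\kappa^2/\sigma)^r(\kappa^Cp^3\eps)^p\le(\kappa^Cp^3\eps)^p .
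\end{equation}
We have $\cM_p(c_0)=c_0$ and $\cM_p(c_{2p-1})=0$. The theorem follows by adding \eqref{eq:taylor} and \eqref{eq:transfer} and averaging over the cross links.
\end{IEEEproof}

The first two orders of accuracy do not require solving \eqref{eq:closure}. To state the formulas, let
\[
\nu_k=\frac{\sum_jb_j^2}{(b_0+\sum_jb_j)^2},\qquad
\rho(q_1,q_2,y)=\log_2\Big(1+\frac{(1-a_mq_1)^2}{a_m^2(q_2-q_1^2)+y}\Big).
\]
For $a=a_n+s/u_n^*$, the functions $u_i(a)=u_i\phi_i(s)$ and $v_j(a)=v_j\phi_j(s)$ solve \eqref{eq:fp} with $a$ in place of $a_n$. Let $\boldsymbol\theta^n$ be the matrix of internal gains of subnetwork $n$, and put
\[
\mathbf C^n(a,a')=\Big(\mathbf O^{-1}+\begin{bmatrix}0&\boldsymbol\theta^n\\(\boldsymbol\theta^n)^{\mathsf T}&0\end{bmatrix}\Big)^{-1}-\mathbf O,\qquad
\mathbf O=\diag\big(u_i(a)u_i(a'),\,v_j(a)v_j(a')\big).
\]
The corrected estimate is
\begin{equation}\label{eq:Rhat}
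\hat R_k=\E_\times\Big[\rho+\frac{\rho_{11}}2C^m_{kk}-\rho_{12}\,\partial_{a'}C^m_{kk}+\frac{\rho_{22}}2\,\partial_a\partial_{a'}C^m_{kk}
+\frac{\rho_{33}}2\sum_{n\ne m}\frac{\bar\xi_n^4}{\bar\xi_m^4}\sum_{j,l\in\cA_n}|g_{kj}g_{kl}|^2\,\partial_a\partial_{a'}C^n_{jl}\Big].
\end{equation}
Here $\mathbf C^n$ and its derivatives are taken at $a=a'=a_n$. The function $\rho$ and its second partial derivatives are taken at $(u_k,\ \lambda_k,\ N_0/\bar\xi_m^2+\sum_jb_j|h_{kj}|^2)$.

\begin{theorem}\label{thm:explicit}
Suppose that \eqref{eq:fp} has a positive solution satisfying \eqref{eq:kappa}. Then
\begin{equation}\label{eq:R1}
\bar R_k^{(1)}=\frac1{\ln2}\int_0^\infty\frac{(1-e^{-t\bar D_k})\,e^{-tb_0}}{t\prod_j(1+tb_j)}\,dt,\qquad
\frac{\nu_k}{33}\,\frac{\bar\gamma_k}{1+\bar\gamma_k}\le\big(\bar R_k^{(1)}-\bar R_k\big)\ln2\le\nu_k .
\end{equation}
If also \eqref{eq:small} holds with $p=2$, then $|R_k-\hat R_k|\le\kappa^{C_0}\eps^2$.
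\end{theorem}
\begin{IEEEproof}
We have $c_0=\log_2(1+\bar D_k/Z)$ with $Z=b_0+\sum_jb_j|h_{kj}|^2$. The integral follows, as in~\cite{hamdi2010}, from $\ln(1+D/Z)=\int_0^\infty t^{-1}(1-e^{-tD})e^{-tZ}dt$. Rescale so that $b_0+\sum_jb_j=1$, and assume $\nu_k>0$, the other case being trivial. Then
\[
\big(\bar R_k^{(1)}-\bar R_k\big)\ln2=\int_0^\infty\frac{1-e^{-t\bar\gamma_k}}t\big(\E e^{-tZ}-e^{-t}\big)dt,\qquad
\E e^{-tZ}=e^{-t}\exp\sum_j\big(tb_j-\ln(1+tb_j)\big).
\]
The integrand is nonnegative. For $t\le1$, the inequality $x-\ln(1+x)\ge x^2/4$ on $[0,1]$ gives $\E e^{-tZ}-e^{-t}\ge t^2\nu_k/(4e)$. Also $1-e^{-t\bar\gamma_k}\ge t\bar\gamma_k/(1+\bar\gamma_k)$ there. Integration over $[0,1]$ proves the lower bound.

For the upper bound, the function $F(b)=\int_0^t(1+yb)^{-1}dy$ is convex. Hence $-\ln\E e^{-tZ}=b_0F(0)+\sum_jb_jF(b_j)\ge F(\nu_k)$. The integral is thus at most
\[
\int_0^\infty\big((1+t\nu_k)^{-1/\nu_k}-e^{-t}\big)\frac{dt}t=\ln(1/\nu_k)-\Psi(1/\nu_k)\le\nu_k,
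\]
where $\Psi$ is the digamma function.

For the last claim, use \eqref{eq:taylor} with $p=2$. By the count preceding \eqref{eq:transfer}, the balanced monomials of $c_1,c_2,c_3$ have coefficients of absolute sum at most $\kappa^C$. By Lemma~\ref{lem:three}, at a cost of $\kappa^C\eps^2$ we may drop $c_1$ and $c_3$ and evaluate $c_2$ with the covariance $\delta_{xy'}\delta_{yx'}\Gamma_{xy}$.

Under this covariance, variables from different subnetworks are uncorrelated. Since $N_n\eps\ge1/\kappa$ by \eqref{eq:kappa}, each coefficient of $\pi_n$ is at most $\kappa^3/N_n\le\kappa^4\eps$. The covariance of $\pi_n$ with any basic variable is therefore at most $\kappa^C\eps^2$ in modulus, and we may set all $\pi_n$ to zero. The three arguments of $\rho$ are then affine in the remaining basic variables, so $c_2$ is half the Hessian form of $\rho$. Finally, $C^m_{kk}=u_k^2\Gamma_{kk}$, $C^n_{jl}=v_jv_l\Gamma_{jl}$ and $\partial_a=u_n^*\partial_s$. With \eqref{eq:affine}, this gives \eqref{eq:Rhat}.
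\end{IEEEproof}

\section{Algorithm}\label{sec:alg}

The system \eqref{eq:closure} is indexed by continuous parameters, but only a finite part of it is needed. Differentiate it once at zero in any subset of the $s_r$. Every factor on the right of \eqref{eq:K} carries exactly one of these parameters, so no factor is differentiated twice. We obtain a closed finite system for the balanced products of entries of $\boldsymbol\Delta$ and $\dot{\boldsymbol\Delta}$. Its coefficients involve only $\mathbf S$ and $\phi_x'(0)=\pm\ell_x$. Algorithm~\ref{alg} iterates this system.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Rate Estimation of Order $p$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Gains, powers, noise level, the solution of \eqref{eq:fp}, the order $p$
\ENSURE An estimate of $R_k$
\STATE Form $\mathbf S$, $\boldsymbol\ell$, $\kappa$ and $\eps$.
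\STATE Starting from zero, run $T_{\max}=\lceil4\kappa p\ln(1/\eps)\rceil$ sweeps of the finite form of \eqref{eq:closure}.
\STATE Obtain $c_0,\ldots,c_{2p-2}$ from \eqref{eq:D} and \eqref{eq:Z}, and insert the computed moments.
\STATE Average over the cross links by \eqref{eq:R1} and \eqref{eq:int}.
\end{algorithmic}
\end{algorithm}

There are at most $2^dd!L^d$ unknowns of degree $d$, and each equation has $O_p(L)$ terms. One sweep thus costs $O_p(L^{2p-1})$ operations. Iteration commutes with differentiation in the $s_r$. By Lemma~\ref{lem:two}, Cauchy's estimate and the argument for \eqref{eq:transfer}, stopping after $T_{\max}$ sweeps changes the estimate by at most $\kappa^{Cp}(1-1/(4\kappa))^{T_{\max}}\le(\kappa^C\eps)^p$.

The phases of the cross links cancel in balanced monomials. For $r\ge1$, $\cM_p(c_r)$ is therefore a linear combination of the ratios in
\begin{equation}\label{eq:int}
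\E_\times\frac{\prod_j|h_{kj}|^{2d_j}}{(b+\sum_jb_j|h_{kj}|^2)^l}=\frac1{(l-1)!}\int_0^\infty t^{l-1}e^{-tb}\prod_j\frac{d_j!}{(1+tb_j)^{d_j+1}}\,dt,
\end{equation}
with $1\le l\le r$, $\sum_jd_j\le l$ and $b\in\{b_0,b_0+\bar D_k\}$. For fixed $p$, the algorithm uses polynomially many operations and integrals, and it samples no channel. The cost is no longer polynomial when $p$ grows with $L$.

\section{Performance Evaluation}\label{sec:perf}

This section evaluates the bounds analytically. We report no simulations. The constant $C_0$ has not been optimized, so the results give orders of accuracy and are not numerical guarantees for small networks.

Fix $\Lambda\ge2$, and consider networks indexed by $N\to\infty$ with $M\le\Lambda$ and $N\le K_n,N_n\le\Lambda N$. Assume that, for all internal links and all $n$,
\begin{equation}\label{eq:regime}
\Lambda^{-1}\le\theta_{ij}\le\Lambda,\qquad 0\le\alpha_n\le\Lambda,\qquad \max\{\alpha_n,\ N_n/K_n-1\}\ge\Lambda^{-1}.
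\end{equation}
This includes the path-loss law of~\cite{sere} on a bounded area with fixed $\alpha_n>0$. It also includes ZF, and regularizations that vanish at any speed, when $N_n/K_n$ stays above a constant larger than one. The constants below depend only on $\Lambda$, and on $p$ where indicated.

\begin{corollary}\label{cor}
In this regime, the following hold for large $N$.
\begin{enumerate}
\item Uniformly in the powers, the noise and the cross gains, $R_k-\bar R_k^{(p)}=O_p(N^{-p})$ for each fixed $p$, and $R_k-\hat R_k=O(N^{-2})$. There is $c>0$ such that $p=\lceil cN^{1/3}\rceil$ gives $|R_k-\bar R_k^{(p)}|\le\exp(-cN^{1/3})$.
\item If $\liminf\bar\gamma_k>0$, then $R_k-\bar R_k\to0$ if and only if $\nu_k\to0$.
\item If the cross gains lie in $[\Lambda^{-1},\Lambda]$, then $R_k-\bar R_k=O(N^{-1})$. If moreover $M\ge2$, $\alpha_m=0$, and $N_0$ and all $P_n$ lie in $[\Lambda^{-1},\Lambda]$, then $R_k-\bar R_k$ is positive and of exact order $N^{-1}$.
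\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Suppose first that $a_n>0$. By \eqref{eq:fp}, any two $v_j$ in one subnetwork differ by a factor of at most $\Lambda^2$. If $\alpha_n\ge1/\Lambda$, then $u_i\le\Lambda/N_n$, and so $v_j\asymp1$. Otherwise, $\sum_j(1-v_j)=\sum_i(1-\eta_i)\le K_n$ gives $\max_jv_j\ge1-K_n/N_n$, and again $v_j\asymp1$. Hence $u_i\asymp1/N$. In the second case these bounds are uniform as $a_n\downarrow0$, so a limit point solves \eqref{eq:fp} at $a_n=0$ and satisfies them too. Thus $S_{ij}\asymp1/N$ on internal links, $\kappa=O(1)$ and $\eps\asymp1/N$.

Part 1 now follows from Theorems~\ref{thm:main} and~\ref{thm:explicit}. For its last claim, take $c$ so small that $\kappa^{C_0}\eps(p+\ln L)^3\le1/e$. Part 2 follows from part 1 with $p=1$ and \eqref{eq:R1}.

In part 3, \eqref{eq:omega} and \eqref{eq:ell} give $\ell_j\asymp1$, so $\mu_j\asymp1/N$. The $b_j$ of each subnetwork are then comparable, which gives $\nu_k=O(1/N)$ and the upper bound. Under the further assumptions, $b_0\asymp1$, $b_j\asymp1/N$ and $\bar\gamma_k\asymp1$. So $\bar R_k^{(1)}-\bar R_k\asymp1/N$ by \eqref{eq:R1}. For $a_m=0$, the function $\rho$ depends only on $y$, and $\rho_{33}>0$. By the proof of Theorem~\ref{thm:explicit}, $R_k-\bar R_k^{(1)}$ is then within $O(N^{-2})$ of the average of a nonnegative combination of the numbers $\cM(\iota_n^2)\ge0$. This proves the lower bound.
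\end{IEEEproof}

Part 3 shows that a correction to SERE is needed to get below order $1/N$. Part 2 concerns users near a foreign BS. For example, take the last setting of part 3 and raise a single cross gain to $N$. Then $\nu_k\asymp1$ and $\bar\gamma_k\asymp1$, so the error of SERE does not vanish, while part 1 still applies. This example lies outside the bounded-gain model of~\cite{sere}.

Theorem~\ref{thm:main} also allows most internal gains to vanish. Suppose that $a_n$ and all row and column sums of $\boldsymbol\theta^n$ lie in $[t/\Lambda,t]$, for some $t>0$ and all $n$. Then \eqref{eq:fp} gives $1/(2t)\le u_i\le\Lambda/t$ and $v_j\ge1/(2\Lambda)$. Hence \eqref{eq:kappa} holds with $\kappa=4\Lambda^2$. If every internal gain is at most $t/J$, then $\eps\le\Lambda/J$. The error is therefore $O_p(J^{-p})$, for any number of subnetworks, once $J$ exceeds a constant multiple of $(p+\ln L)^3$.

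\section{Conclusion}

We constructed deterministic equivalents of every order for the ergodic RZF and ZF rates of clustered cell-free networks with independent Rayleigh fading. Under the conditioning assumption \eqref{eq:kappa} and the smallness assumption \eqref{eq:small}, order $p$ has error at most $(\kappa^{C_0}p^3\eps)^p$, whatever the powers, the noise and the cross gains. The equivalents come from a contractive linear system built on the SERE fixed point. Networks in which a few internal links dominate are not covered.

\appendices
\section{The Proof of Lemma~\ref{lem:one}}\label{app:one}

\emph{Construction of $\boldsymbol\phi$.}
With $\boldsymbol\phi=\mathbf 1+\boldsymbol\beta$, equation \eqref{eq:phi} reads $\beta_x=-y_x/(1+y_x)$, where $\mathbf y=s\mathbf e+\mathbf S\boldsymbol\beta$. Consider the ball $\max_x|\beta_x|/\omega_x\le1/(16\kappa)$. For $|s|\le1/(100\kappa^2)$, \eqref{eq:omega} gives $|y_x|\le\omega_x(1-\frac1{4\kappa})/(16\kappa)$ on this ball. The map therefore preserves the ball, and its Lipschitz constant is at most $\varrho(1-\frac1{16\kappa})^{-2}<1$. Its iterates from zero are holomorphic in $s$ and converge uniformly to the required solution.

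\emph{Part 1.}
We use~\cite[Theorem 2.1]{bbvh}. Let $\mathbf H=\mathbf H_0+\sum_rg_r\mathbf H_r$ be an $L\times L$ matrix with Hermitian coefficients and independent real standard Gaussian $g_r$. Let $\mathbf H_{\rm free}$ be obtained by replacing the $g_r$ by a free semicircular family. Suppose that $\|\E(\mathbf H-\mathbf H_0)^2\|\le1$ and that the covariance matrix of the entries of $\mathbf H$ has norm at most $\eps$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $\mathbf H$ is within
\begin{equation}\label{eq:bbvh}
C\big(\eps^{1/4}(\ln L)^{3/4}+t\sqrt\eps\big)
\end{equation}
of the spectrum of $\mathbf H_{\rm free}$.

Changing the sign of the antenna rows of $\mathbf A(0)$ preserves its singular values and gives
\[
\mathbf H=\begin{bmatrix}\mathbf D_1&\mathbf X\\\mathbf X^\dagger&-\mathbf D_2\end{bmatrix},\qquad
X_{ij}=\sqrt{S_{ij}}\,h_{ij},\quad\mathbf D_1=\diag(\eta_i),\quad\mathbf D_2=\diag(\eta_j).
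\]
This matrix satisfies both hypotheses, since the row sums of $\mathbf S$ are at most $1$ and the covariance matrix of the entries is diagonal.

We bound the free model on the full Fock space; see~\cite{bvh} for a similar bound on least singular values. There $h_{ij}$ is replaced by $l_{ij}+\tilde l_{ij}^{\,\dagger}$, where the $l_{ij}$ and $\tilde l_{ij}$ are creation operators of orthonormal vectors, that is, isometries with mutually orthogonal ranges. Thus $\mathbf X_{\rm free}=\mathbf U+\mathbf V^\dagger$ with $U_{ij}=\sqrt{S_{ij}}\,l_{ij}$ and $V_{ji}=\sqrt{S_{ij}}\,\tilde l_{ij}$. We have
\[
\mathbf U^\dagger\mathbf U=\mathbf I-\mathbf D_2\preceq\varrho^2\mathbf I,\qquad\mathbf V^\dagger\mathbf V=\mathbf I-\mathbf D_1 .
\]
The map $\mathbf f\mapsto(\mathbf D_1^{1/2}\mathbf f,\mathbf V\mathbf f)$ is an isometry. The triangle inequality then gives
\[
\mathbf D_1+\mathbf X_{\rm free}\mathbf X_{\rm free}^\dagger\succeq(1-\varrho)^2\mathbf I\succeq\mathbf I/(4\kappa^2).
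\]
Let $\lambda$ be real with $|\lambda|<1/(4\kappa^2)$. By \eqref{eq:kappa}, $1/\kappa\le\eta_j\le1-1/\kappa$, so $0\prec\mathbf D_2+\lambda\preceq\mathbf I$. The Schur complement $\mathbf D_1-\lambda+\mathbf X_{\rm free}(\mathbf D_2+\lambda)^{-1}\mathbf X_{\rm free}^\dagger$ is thus bounded below by a positive constant. Hence $\lambda$ is not in the spectrum of $\mathbf H_{\rm free}$.

By \eqref{eq:small}, the quantity \eqref{eq:bbvh} is at most $1/(8\kappa^2)$ for $t=1/(C\kappa^2\sqrt\eps)$. On the corresponding event, $s_{\min}(\mathbf A(0))\ge1/(8\kappa^2)$ and $\chi=1$. This proves the bound on $\delta_0$. It also shows that $\det\mathbf A(0)$ is a nonzero polynomial in the fading, so it is almost surely nonzero.

\emph{Part 2.}
Conjugation by a diagonal unitary matrix preserves the law of $\mathbf Y$ and the value of $\chi$, and it conjugates $\boldsymbol\Delta(s)$. Hence $\cM(w)=0$ for unbalanced $w$.

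The function $\chi$ is $16\kappa^2$-Lipschitz in $\mathbf Y$ for the operator norm. On its support, $\|\mathbf T(s)\|\le32\kappa^2$ for $|s|\le1/(100\kappa^2)$. So $\chi$ times any product of resolvent entries is bounded and Lipschitz. Let $\partial_{zx}$ be the Wirtinger derivative in $Y_{zx}=-\overline{Y_{xz}}$. Gaussian integration by parts and the resolvent identity give
\[
\E[Y_{xz}F]=-S_{xz}\E[\partial_{zx}F],\qquad\partial_{zx}T_{x'y'}=-T_{x'z}T_{xy'} .
\]
From $\mathbf A\mathbf T=\mathbf I$ and \eqref{eq:phi}, we have
\[
\Delta_{xy}=\phi_x\sum_z\big(S_{xz}\phi_zT_{xy}-Y_{xz}T_{zy}\big).
\]
Insert this identity for the $l$-th factor of $w$, integrate by parts, and average over $l$. The result is $\cM(\cK w)$ plus the average of the terms $\phi_{x_l}\sum_zS_{x_lz}\E[(\partial_{zx_l}\chi)T_{zy_l}w_l]$. The derivative of $\chi$ vanishes almost everywhere outside $\{0<\chi<1\}$, and $\sum_zS_{xz}\le1$. These terms are therefore at most $\kappa^{Cd}\delta_0$ in modulus.

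\emph{Part 3.}
Let $\zeta=\mathbf f^\dagger\boldsymbol\Delta(s)\mathbf f'$. The function $\chi\zeta$ is $\kappa^C$-Lipschitz in $\mathbf Y$, hence $\kappa^C\sqrt\eps$-Lipschitz in $(h_{ij})$ for the Euclidean norm. Gaussian concentration yields
\begin{equation}\label{eq:conc}
\|\chi\zeta-\E[\chi\zeta]\|_d\le\kappa^C\sqrt{d\eps}.
\end{equation}
It remains to bound the mean. By part 2, $\E[\chi\boldsymbol\Delta(s)]$ is diagonal. Call its entries $\beta_x(s)$. By \eqref{eq:conc} and part 1, $\cM(\Delta_{zz}(s)\Delta_{xx}(s))=\beta_z\beta_x+O(\kappa^C\eps)$. Part 2 with $d=1$ now gives
\begin{equation}\label{eq:beta}
\big|\beta_x+\phi_x(\phi_x+\beta_x)(\mathbf S\boldsymbol\beta)_x\big|\le\delta_2:=\kappa^C\eps .
\end{equation}

First let $s=0$. By \eqref{eq:blocks}, the numbers $t_x=1+\beta_x=\E[\chi T_{xx}+1-\chi]$ are nonnegative. In terms of them, \eqref{eq:beta} says that
\[
|t_x(\eta_x+(\mathbf S\mathbf t)_x)-1|\le\delta_2 .
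\]
Note that $\eta_x+(\mathbf S\mathbf t)_x$ is a convex combination of $1$ and the $t_y$. Let $t_+$ and $t_-$ be the maximum and the minimum of $1$ and the values $t_i$ at users. Put $t'_\pm=1+\varrho^2(t_\pm-1)>0$. The antenna equations give $(1-\delta_2)/t_+'\le t_j\le(1+\delta_2)/t_-'$. The user equations then give
\[
t_+\le\frac{1+\delta_2}{1-\delta_2}\,t_+',\qquad t_-\ge\frac{1-\delta_2}{1+\delta_2}\,t_-' .
\]
Since $1-\varrho^2=1/\kappa$ and $\delta_2\le1/(6\kappa)$, it follows that $t_+-1\le6\kappa\delta_2$ and $1-t_-\le2\kappa\delta_2$. Hence $|\beta_x(0)|\le\kappa^C\eps$ for all $x$. (With $\delta_2=0$, the same argument shows that \eqref{eq:fp} has no other positive solution.)

Next, $\beta_x$ is holomorphic and bounded by $34\kappa^2$ on $|s|\le1/(100\kappa^2)$. The Schwarz lemma gives $|\beta_x(s)-\beta_x(0)|\le6800\kappa^4|s|$, so $|\beta_x(s)|\le1/(16\kappa)$ for $|s|\le r_0$. For these $s$ we have $\varrho|\phi_x(\phi_x+\beta_x)|\le1-1/(4\kappa)$. By \eqref{eq:omega} and \eqref{eq:beta}, $|\beta_x(s)|\le\kappa^C\eps$.

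Finally, $\E[\chi|\zeta|^d]\le\E|\chi\zeta|^d+\kappa^{Cd}\delta_0$. The claim for $\boldsymbol\Delta(s)$ follows from \eqref{eq:conc}, part 1 and \eqref{eq:elem}. The claim for $\dot{\boldsymbol\Delta}$ follows from Cauchy's formula on $|s|=r_0$ and Minkowski's inequality.

\section{The Proof of Lemma~\ref{lem:two}}\label{app:two}

For a function $\mathcal F$ on balanced monomials, let $[\mathcal F]_d=\sup_{\deg w=d}|\mathcal F(w)|/W(w)$, with $[\mathcal F]_{-1}=0$. We first prove that, for balanced $w$ of degree $1\le d\le2p$,
\begin{equation}\label{eq:key}
\frac{|\mathcal F(\cK w)|}{W(w)}\le\Big(1-\frac1{3\kappa}\Big)[\mathcal F]_d+2d\,[\mathcal F]_{d+1}+15d\eps\big([\mathcal F]_{d-1}+[\mathcal F]_{d-2}\big).
\end{equation}
Fix $l$ in \eqref{eq:K}, and write $x=x_l$ and $\bar\phi=1+1/(16\kappa)$. Only $z\ne x$ contributes, as $S_{xx}=0$. Before expansion, each product in the bracket has the row indices of $w$ and one additional $z$. Replacing a factor $T$ by its deterministic part deletes the row index of that factor. We sort the resulting terms $w'$ into three types. For each type, we bound the sum of the moduli of the coefficients times $W(w')/W(w)$.

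\emph{Type (a): only $T_{xy_l}$ in the first product, or only $T_{xy_r}$ in the second, is replaced.} This requires $y_l=x$ or $y_r=x$, respectively. Since $w$ is balanced, there are exactly $n_x$ such choices. Each keeps the degree and turns one row index $x$ into $z$, which multiplies $W$ by $(n_z+1)\omega_z/(n_x\omega_x)$. The factor $n_x$ cancels, and the sum is at most
\[
\bar\phi^2\sum_zS_{xz}(n_z+1)\frac{\omega_z}{\omega_x}\le\bar\phi^2\big(\varrho+\sqrt2\,d\eps\big)\le1-\frac{0.37}\kappa+2d\eps .
\]

\emph{Type (b): no factor is replaced.} There are $d$ such products, each of degree $d+1$. The sum is at most $d\bar\phi\sum_zS_{xz}(n_z+1)\le d\bar\phi(1+d\eps)\le2d$.

\emph{Type (c): $T_{zy_l}$ or $T_{x_rz}$ is replaced.} There are six such terms for each $r$, of degree $d$, $d-1$ or $d-2$. A Kronecker symbol fixes $z$, so each coefficient is at most $\bar\phi^4\eps$ in modulus. The row indices are those of $w$ with at most two deleted, so $W(w')\le2W(w)$. The sum is at most $12d\bar\phi^4\eps\le15d\eps$.

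By \eqref{eq:small}, $17d\eps\le0.03/\kappa$. Adding the three types and averaging over $l$ proves \eqref{eq:key}.

\emph{Contraction.}
For $d\le2p$ we have $2d\tau\le0.04/\kappa$, and \eqref{eq:small} gives $30d\eps\tau^{-2}\le0.04/\kappa$. Hence \eqref{eq:key} implies
\begin{equation}\label{eq:contr}
\frac{|\mathcal F(\cK w)|}{\|w\|}\le\Big(1-\frac1{4\kappa}\Big)\max_{0\le d'\le d+1}\tau^{-d'}[\mathcal F]_{d'} .
\end{equation}
So the right side of \eqref{eq:closure} is a contraction that preserves the unit ball. Its iterates from zero are holomorphic in the $s_r$, and so is their uniform limit $\cM_p$.

\emph{Moments of odd degree.}
Write $E_d=[\cM]_d$, and recall that $W(w)\ge2^{-d/2}$. Let $t=\kappa^Cp\eps$ with $C$ large. By Lemma~\ref{lem:one} and H\"older's inequality, $E_d\le t^{d/2}$ for $0\le d\le2p$. By \eqref{eq:elem}, the error in part 2 of that lemma is at most $t^{(d+1)/2}W(w)$ in these degrees. We may also assume $180\kappa p\eps\le t$. For $1\le d\le2p-1$, \eqref{eq:key} then yields
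\[
E_d\le3\kappa\Big(2dE_{d+1}+15d\eps(E_{d-1}+E_{d-2})+t^{(d+1)/2}\Big)\le16\kappa p\,t^{(d+1)/2}+\frac t2E_{d-2}.
\]
Induction over odd $d$, starting from $E_{-1}=0$, gives
\begin{equation}\label{eq:odd}
E_d\le32\kappa p\,t^{(d+1)/2}\qquad(d\text{ odd},\ d\le2p-1).
\end{equation}

\emph{The truncation error.}
Let $F_d=\tau^{-d}[\cM-\cM_p]_d$. Then $F_0\le\delta_0\le(\kappa^Cp\eps)^p$. By \eqref{eq:odd}, $F_{2p-1}=\tau^{1-2p}E_{2p-1}\le(\kappa^Cp^3\eps)^p$. For $1\le d\le2p-2$, subtract \eqref{eq:closure} from the equation in part 2 of Lemma~\ref{lem:one} and apply \eqref{eq:contr}:
\[
F_d\le\Big(1-\frac1{4\kappa}\Big)\max_{0\le d'\le2p-1}F_{d'}+\tau^{-d}\kappa^{Cd}\delta_0 .
\]
The last term is at most $(\kappa^Cp^3\eps)^p$. All $F_d$ are finite, so taking the maximum over $d$ proves \eqref{eq:momerr}. By Cauchy's estimate, factors from $\dot{\boldsymbol\Delta}$ cost at most $r_0^{-2p}\le\kappa^{Cp}$.

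\section{The Proof of Lemma~\ref{lem:three}}\label{app:three}

By Appendix~\ref{app:two} with $p=2$, we have $E_1,E_2\le\kappa^C\eps$ and $E_3\le\kappa^C\eps^2$. Let $\cK^\circ$ be the part of $\cK$ formed by the terms of type (a). It preserves the degree $d$ and contracts $[\,\cdot\,]_d$ by the factor $1-1/(3\kappa)$.

The matrix $\boldsymbol\Gamma$ is symmetric, is unchanged when $s$ and $s'$ are exchanged, and satisfies
\begin{equation}\label{eq:Gamma}
\boldsymbol\Gamma=-\boldsymbol\Phi\mathbf S\boldsymbol\Gamma-\boldsymbol\Phi\mathbf S\boldsymbol\Phi .
\end{equation}
By \eqref{eq:omega}, $\mathbf I+\boldsymbol\Phi\mathbf S$ is invertible, and its inverse has absolute row sums at most $C\kappa$. Hence $|\Gamma_{xy}|\le C\kappa\eps$.

Let $w=\Delta_{xy}(s)\Delta_{x'y'}(s')$ be balanced. In $\cM(\cK w)$, the terms of type (b) and the nonconstant terms of type (c) contribute $O(E_3+\eps E_1+\eps E_2)$. Evaluating the constant term, we obtain
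\begin{equation}\label{eq:second}
\cM(w)=\cM(\cK^\circ w)-\delta_{xy'}\delta_{yx'}[\boldsymbol\Phi\mathbf S\boldsymbol\Phi]_{xy}+O(\kappa^C\eps^2).
\end{equation}
Put $\cM'(w)=\delta_{xy'}\delta_{yx'}\Gamma_{xy}(s,s')$. On the terms of type (a) with $l=1$, the function $\cM'$ takes the total value
\[
-\phi_x(s)^2\delta_{xy}\delta_{x'y'}S_{xx'}\Gamma_{x'x'}-\delta_{xy'}\delta_{yx'}[\boldsymbol\Phi\mathbf S\boldsymbol\Gamma]_{xy}.
\]
The first summand is $O(\kappa^C\eps^2)$, and the case $l=2$ is symmetric. By \eqref{eq:Gamma}, $\cM'$ also satisfies \eqref{eq:second}. Since $\cK^\circ$ contracts, $[\cM-\cM']_2\le\kappa^C\eps^2$.

For $w=\Delta_{xx}(s)$, the only terms outside $\cK^\circ w$ are $-\phi_x(s)\sum_zS_{xz}\Delta_{zz}(s)\Delta_{xx}(s)$. Here $z\ne x$, so $\cM'$ vanishes on them, and their value under $\cM$ is $O(\kappa^C\eps^2)$. The contraction gives $E_1\le\kappa^C\eps^2$. The statements about derivatives follow from Cauchy's estimate.

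\end{document}
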